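\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\iFOL}{\mathrm{iFOL}}
\newcommand{\EC}{\mathrm{iFOL}_{\exists\varepsilon}}
\newcommand{\ECeq}{\mathrm{iFOL}^{=}_{\exists\varepsilon}}
\newcommand{\tp}{\operatorname{tp}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Cr}{\mathrm{Cr}}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}

\title{Chain Models for Intuitionistic Epsilon-Logic:\\ Completeness, Equality, and Epsilon-Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
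\maketitle

\begin{abstract}
Moln\'ar and T\'oth proved, by a term model, that the one-sorted intuitionistic intensional epsilon-calculus without equality is complete for thin epsilon-hyperdoctrines. We prove completeness for a much smaller class. Its members come from countable presheaf models built from finitely many chains, in which every transition map is an identity or a constant. These hyperdoctrines have equality predicates that reflect equality of base morphisms, and a witness for each of their predicates. It follows that equality, with epsilon terms for the formulae containing it, is a conservative addition to the calculus. The proof also gives a second epsilon theorem: the theorems without epsilon and equality are axiomatized by three explicit schemata over tuples of variables. The Dual Drinker schema is one of them, and it does not suffice alone. Finally, the full substitutivity schema for witnesses is conservative for epsilon-free sequents.
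\end{abstract}

\section{Introduction}

In Hilbert's $\eps$-calculus, each formula $\varphi(x,y)$ comes with a term $\eps_\varphi(x)$ subject to the critical axiom
\[
 \forall x\,\bigl(\exists y\,\varphi(x,y)\to\varphi(x,\eps_\varphi(x))\bigr).
 \tag{Cr}
\]
(Cf.~\cite{HB}.) Moln\'ar and T\'oth~\cite{MT} study the calculus $\EC$ obtained by adding these axioms to one-sorted intuitionistic first-order logic without equality, $\iFOL$. Their main theorem states that $\EC$ is sound and complete for thin $\eps$-hyperdoctrines. They also show that one may require a witness for every semantic predicate over the interpreted types. In both cases the countermodel is the term model, and the equality predicates of Pasquali's $\eps$-doctrines~\cite{Pas19} are left out. We strengthen both theorems by constructing countermodels of a very restricted shape, which do have equality.

\subsection{Chain models}

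A \emph{chain model} has finitely many components. Each is a linear Kripke model with constant domain, and some have a base point $*$. Every world $u$ has a type $\tp(u)$ in a finite poset. Besides the identity transitions within a chain, there is a transition
\[
 D_u\longrightarrow D_v,\qquad d\longmapsto *,
\]
whenever $v$ has a base point and $\tp(u)\leq\tp(v)$. Equality is identity of elements, and $\eps$-terms denote functions that commute with the transitions. The terms and definable predicates of such a model form a thin $\eps$-hyperdoctrine with equality.

\subsection{Results}

The main result, Theorem~\ref{thm:main}, says that a sequent of $\EC$ is derivable exactly when it holds in all countable chain models of the critical axioms. The sequent may contain arbitrarily nested $\eps$-terms, and the models have witnesses also for formulae with equality. Hence the $\eps$-calculus with equality is conservative over $\EC$. Taking the term model of the larger calculus would not prove this, since that argument needs the conservativity as a hypothesis. Equality is known to be delicate here: in its presence, even Skolem functions are not conservative over intuitionistic logic~\cite{Oss,Smo}.

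The theorem also eliminates $\eps$-terms from derivations. Only the critical axioms of terms that occur hereditarily in the sequent are needed, provided three $\eps$-free schemata are added. These are the Dual Drinker, a restricted constant domain principle, and a maximum principle. In~\cite[Sec.~5.1]{MT} the Dual Drinker is used to show that $\EC$ is not conservative over $\iFOL$. Corollary~\ref{cor:second} determines everything that $\EC$ adds. Corollary~\ref{cor:sub} shows that the substitutivity schema, whose study is left open in~\cite[Sec.~6]{MT}, adds no further $\eps$-free theorem.

Chains appear because $\EC$ proves
\[
 (\theta(a)\to\theta(b))\lor(\theta(b)\to\theta(a))
 \tag{Lin}
\]
for every formula $\theta$. Bell~\cite{Bell} and DeVidi~\cite{DeV} derived De Morgan's law and Dummett's scheme from $\eps$ and decidability assumptions on identity. Mulvihill~\cite{Mul} used other quantified axioms in place of identity. Our derivations use the same device of a witness defined by two cases, which goes back to Diaconescu~\cite{Dia}, but (Lin) needs no hypothesis.

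Complete algebraic semantics for the intuitionistic $\eps$-calculus were first given by DeVidi~\cite{DeV}. The categorical reading of (Cr) is due to Pasquali~\cite{Pas16}, and examples built from well-ordered sets occur in~\cite{MPR}. Baaz and Zach~\cite{BZ} proved that no new propositional formula becomes derivable. Mints~\cite{Mints} obtained conservativity over $\iFOL$ by restricting the calculus, whereas we keep the critical axioms unrestricted.

\section{Syntax and calculus}

\subsection{The calculus in variable notation}

\begin{notation}[Tuples and symbols]
The base types of~\cite{MT} are finite products of one sort $S$. We read a variable of such a type as a tuple of ordinary variables. Thus $x,y,z$ and $a,b,d$ may denote tuples, and $*$ also denotes $(*,\ldots,*)$.

Fix a signature $\Sigma$. A labelled constant of~\cite{MT}, taken in a given base context, is read as a tuple of function symbols. Let $\Sigma^\eps$ consist of $\Sigma$ and all these symbols. If the constant is the $\eps$-term of a well-formed formula $\varphi(x,y)$, we write $\eps_\varphi$ and call it an \emph{$\eps$-symbol}. The remaining labelled constants satisfy no axioms. The labels in $\varphi$ have smaller rank than the label of $\eps_\varphi$~\cite[Sec.~2.1]{MT}. We write $\eps y\,\varphi$ for $\eps_\varphi(x)$, where $x$ lists the other free variables of $\varphi$.
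\end{notation}

\begin{remark}[First-order reading]
In this notation $\EC$ is $\iFOL$ over $\Sigma^\eps$ together with the axioms (Cr). Indeed, base terms up to base equivalence are tuples of ordinary terms, and the rules without $\eps$ are those of natural deduction. The axioms (Cr) are derived in~\cite[Sec.~2.3]{MT}. Conversely, (Cr) makes each selected instance equivalent to its existential formula. The two $\eps$-conversions then become provable equivalences, and the two $\eps$-rules become the rules for $\exists$. We assume domains inhabited. This is harmless, since $\Sigma^\eps$ has closed terms and (DD) below implies $\exists y\,\top$. (Cf.~\cite{Jac}.)
\end{remark}

\begin{definition}[The calculus with equality]
Start from $\Sigma^\eps$, add a new $\eps$-symbol for every formula with equality, and repeat this $\omega$ times. Call the result $\Sigma^{\eps=}$. The calculus $\ECeq$ is intuitionistic logic with equality over $\Sigma^{\eps=}$, with all critical axioms. In particular, all $\eps$-symbols respect equality.
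\end{definition}

\begin{definition}[Support of a sequent]\label{def:support}
The \emph{support} of a sequent of $\EC$ is the least signature $\Sigma_0$ that contains its symbols and, with any component of $\eps_\varphi$, all of $\eps_\varphi$ and all symbols of $\varphi$. It is finite because ranks decrease. Write $\Cr_0$ for the set of critical axioms of the $\eps$-symbols in $\Sigma_0$.
\end{definition}

\subsection{Three epsilon-free schemata}

\begin{notation}[Differences and relative negation]
A \emph{difference} is a formula $\delta=(\theta(a)\to\theta(b))$, where $\theta$ may have parameters. Given $\delta$, put
\[
 \theta^+(z):=\theta(a)\to\theta(z),\qquad
 \theta^-(z):=\theta(z)\to\theta(b).
\]
Then $\iFOL$ proves
\begin{equation}\label{eq:tests}
 \theta^+(a),\qquad\theta^-(b),\qquad\theta^+(z)\land\theta^-(z)\to\delta .
\end{equation}
A conjunction $\delta_1\land\delta_2$ is equivalent to a difference of the formula $\theta_1^+(z_1)\land\theta_2^+(z_2)$. We therefore count finite conjunctions of differences as differences. We write $\neg_r\varphi$ for $\varphi\to r$, as in Friedman's translation~\cite{Fri}.
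\end{notation}

\begin{definition}[The schemata]
The \emph{Dual Drinker}, \emph{restricted constant domain}, and \emph{maximum} schemata are
\begin{gather}
 \exists y\,\bigl(\exists z\,\theta(z)\to\theta(y)\bigr),\tag{DD}\\
 \forall y\,(\chi(y)\lor r)\to r\lor\forall y\,(\chi(y)\lor\delta),\tag{RCD}\\
 \forall y\,\bigl(U(y)\to\neg_r\beta(y)\bigr)\to\forall y\,\neg_r\beta(y).\tag{Max}
\end{gather}
Here $\delta$ is a difference, $y,z$ are tuples not free in $r$ or $\delta$, and
\[
 U(y):=\forall z\,\bigl(\beta(z)\to\neg_r\neg_r(\theta(z)\to\theta(y))\bigr).
\]
Parameters are allowed and are universally closed.
\end{definition}

If $\neg_r$ is read as classical negation, (Max) says that $\theta$ attains a largest truth value on the set $\beta$, unless that set is empty.

\begin{proposition}[Derivability of the schemata]\label{prop:schemata}
$\EC$ proves all instances of \textup{(DD)}, \textup{(RCD)}, and \textup{(Max)} over $\Sigma^\eps$.
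\end{proposition}

\begin{proof}
For (DD), take $y=\eps z\,\theta(z)$, as in~\cite{MT}.

For (RCD), let $\delta=(\theta(a)\to\theta(b))$ and put
\[
 f(y):=\eps z\,\bigl((\chi(y)\land\theta^-(z))\lor(r\land\theta^+(z))\bigr),
 \qquad c:=\eps y\,\theta^+(f(y)).
\]
Assume $\forall y\,(\chi(y)\lor r)$. By~\eqref{eq:tests} and (Cr), every $y$ satisfies
\[
 (\chi(y)\land\theta^-(f(y)))\lor(r\land\theta^+(f(y))).
\]
At $y=c$ we get $r$ or $\theta^-(f(c))$. Assume the latter. For any $y$ we have $\chi(y)$ or $\theta^+(f(y))$. The second alternative gives $\theta^+(f(c))$, and hence $\delta$.

For (Max), assume its premise and $\beta(b)$. We must derive $r$, and it suffices to derive $U(b)$. So assume also $\beta(a)$ and $\neg_r\delta$, where $\delta=(\theta(a)\to\theta(b))$. The goal is again $r$. Put
\[
 f(y):=\eps z\,\bigl((\beta(y)\land\theta^+(z))\lor(\neg_r\beta(y)\land\theta^-(z))\bigr),
 \qquad c:=\eps y\,\bigl(\theta^+(f(y))\land\theta(y)\bigr).
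\]
By~\eqref{eq:tests} and (Cr),
\[
 \beta(y)\to r\lor\theta^+(f(y)),\qquad
 \neg_r\beta(y)\to r\lor\theta^-(f(y)).
\]
The first formula and the critical axiom for $c$ give
\begin{equation}\label{eq:bound}
 \beta(y)\to r\lor\bigl(\theta(y)\to\theta^+(f(c))\land\theta(c)\bigr).
\end{equation}
This implies $U(c)$. The premise gives $\neg_r\beta(c)$, and so $r\lor\theta^-(f(c))$. Together with~\eqref{eq:bound} at $y=a$, this yields $r\lor(\theta(a)\to\delta)$. Finally, $\theta(a)\to\delta$ implies $\delta$, which implies $r$.
\end{proof}

\begin{proposition}[Linearity up to a difference]\label{prop:lin}
$\iFOL+\textup{(Max)}$ proves \textup{(Lin)}. For all formulae $p,q$ and every difference $\delta$, it proves
\[
 (p\to q\lor\delta)\lor(q\to p\lor\delta).
 \tag{Lin$_\delta$}
\]
\end{proposition}

\begin{proof}
Let $r$ be the formula (Lin), and put $\beta(y):=(\theta(y)\to\theta(a))\lor(\theta(y)\to\theta(b))$. Then $\beta(a)$ and $\beta(b)$ hold. Assume $U(y)$ and $\beta(y)$, say $\theta(y)\to\theta(a)$. Then $\neg_r(\theta(b)\to\theta(y))$, so $U(y)$ at $z=b$ gives $r$. This proves the premise of (Max). Its conclusion at $a$ gives $r$.

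Next let $\delta=(\theta(a)\to\theta(b))$ and $\psi(z):=(p\land\theta^+(z))\lor(q\land\theta^-(z))$. We have
\[
 p\to\psi(a),\qquad\psi(a)\to p\lor\delta,\qquad
 q\to\psi(b),\qquad\psi(b)\to q\lor\delta .
\]
Apply (Lin) to $\psi$.
\end{proof}

\section{Hyperdoctrinal semantics}

\subsection{Chain models and their hyperdoctrines}

\begin{definition}[Chain model]
A \emph{chain model} for a signature has a finite poset $Q$ and a finite nonempty family of \emph{components}. The component $i$ consists of a nonempty totally preordered set $C_i$ of worlds, a monotone map $\tp:C_i\to Q$, and a nonempty algebra $D_i$ for the function symbols. Some components are \emph{pointed}: they have a chosen element $*\in D_i$ such that $\{*\}$ is a subalgebra.

Write $D_u=D_i$ for $u\in C_i$. The \emph{transitions} $h:u\to v$ are the following homomorphisms $D_u\to D_v$:
\begin{enumerate}
\item the identity, if $u\leq v$ in one component;
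\item the constant map with value $*$, if $v$ lies in a pointed component and $\tp(u)\leq\tp(v)$.
\end{enumerate}
They are closed under composition. Each $n$-ary predicate symbol $R$ is interpreted by sets $R_u\subseteq D_u^n$ that the transitions preserve. The model is \emph{countable} if all $C_i$ and $D_i$ are.
\end{definition}

\begin{definition}[Forcing]
Atoms, $\top$, $\bot$, $\land$, $\lor$, and $\exists$ are evaluated at each world separately, with equality read as identity. Further,
\[
\begin{aligned}
 u\Vdash(\varphi\to\psi)(d)&\iff
 \text{for all }h:u\to v,\ v\Vdash\varphi(hd)\text{ implies }v\Vdash\psi(hd),\\
 u\Vdash\forall y\,\varphi(d,y)&\iff
 \text{for all }h:u\to v\text{ and }e\in D_v,\ v\Vdash\varphi(hd,e).
\end{aligned}
\]
A formula is \emph{valid} if it is forced at all worlds by all tuples. A \emph{chain $\eps$-model} is a chain model for $\Sigma^{\eps=}$ in which all critical axioms are valid.
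\end{definition}

This is the usual forcing relation of a presheaf model. It is preserved by transitions and is sound for intuitionistic logic with equality. (Cf.~\cite[Ch.~VI]{MM}.)

\begin{definition}[Equational $\eps$-hyperdoctrine]
Recall that a thin $\eps$-hyperdoctrine is a first-order hyperdoctrine $P$ with preordered fibres, together with an interpretation of $\Sigma^\eps$ in which $\exists y\,\varphi$ and $\varphi(x,\eps_\varphi(x))$ are isomorphic~\cite[Sec.~3]{MT}. Call it \emph{equational} if the following hold for all base objects $X,A$.
\begin{enumerate}
\item Every $\varphi\in P(X\times A)$ has an arrow $e:X\to A$ with $\Sigma_\pi\varphi\cong\langle\mathrm{id},e\rangle^*\varphi$.
\item There is $\mathrm{Eq}_A\in P(A\times A)$, independent of $X$, such that for all $\varphi\in P(X\times A)$ and $\psi\in P(X\times A\times A)$,
\[
 \pi_{12}^*\varphi\land\pi_{23}^*\mathrm{Eq}_A\leq\psi
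 \iff\varphi\leq(\mathrm{id}\times\Delta_A)^*\psi .
\]
\item If $f,g:X\to A$ and $\top\leq\langle f,g\rangle^*\mathrm{Eq}_A$, then $f$ and $g$ are equal in the base.
\end{enumerate}
(Cf.~\cite{Law,Pas19}.)
\end{definition}

\begin{proposition}[The hyperdoctrine of a chain $\eps$-model]\label{prop:doctrine}
Every chain $\eps$-model $\K$ determines an equational $\eps$-hyperdoctrine $P_\K$. A sequent $I\mid\Gamma\vdash\Phi$ holds in $P_\K$ exactly when $\bigwedge\Gamma\to\Phi$ is valid in $\K$.
\end{proposition}

\begin{proof}
The base objects are the base types. Arrows are tuples of $\Sigma^{\eps=}$-terms, identified when they induce the same function in every component. The fibre over a type consists of the $\Sigma^{\eps=}$-formulae with equality in the corresponding variables, with $\varphi\leq\psi$ when $\varphi\to\psi$ is valid. Reindexing is substitution. Soundness of forcing gives the Heyting structure, the adjoints, Beck--Chevalley, and (2). The critical axioms give the $\eps$-structure and (1). Condition (3) holds because equality is identity.

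Well-typed syntax is interpreted by itself. The definition in~\cite{MT} also requires values for ill-typed raw atoms, and we use $\top$. This respects substitution and base equivalence, since a raw term has at most one type in a given context.
\end{proof}

\subsection{Components as classical structures}

\begin{definition}[Component structure]
The \emph{component structure} $M_i$ is the classical structure on $C_i\sqcup D_i$ with predicates for $C_i$, for $\leq$, for each condition $\tp(u)=\tau$, and for each relation $d\in R_u$. It has a constant $o$ naming an element of $D_i$, which is $*$ in the pointed case. It has the operations of $D_i$, with value $o$ when some argument is a world.

A structure with a totally preordered predicate $C$ satisfies $\mathrm{LE}^=$ if every nonempty subset of $C$ definable with parameters has a least element. It satisfies $\mathrm{LE}^-$ if this holds for the subsets definable without equality.
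\end{definition}

\begin{proposition}[Definability of forcing]\label{prop:flat}
Fix a chain model. For every formula $\varphi(x)$ there is a formula $\varphi^\flat(u,x)$ such that
\[
 u\Vdash\varphi(d)\iff M_i\models\varphi^\flat(u,d)
 \qquad(u\in C_i,\ d\text{ in }D_i).
\]
If $\varphi$ is equality-free, so is $\varphi^\flat$. In that case $\varphi^\flat$ depends on the model only through $Q$ and the equality-free theories of the pointed component structures.
\end{proposition}

\begin{proof}
Use induction on $\varphi$. Only $\to$ and $\forall$ need attention. Put
\[
\begin{aligned}
 (\varphi\to\psi)^\flat&:=\tp(u)\in Z\ \land\ \forall v\geq u\,(\varphi^\flat(v,x)\to\psi^\flat(v,x)),\\
 (\forall y\,\varphi)^\flat&:=\tp(u)\in Z'\ \land\ \forall y\in D\ \varphi^\flat(u,x,y).
\end{aligned}
\]
Here $Z$ is the set of $\tau\in Q$ such that every pointed component satisfies $\varphi^\flat(v,o)\to\psi^\flat(v,o)$ for all worlds $v$ with $\tau\leq\tp(v)$. The set $Z'$ is defined in the same way from $\forall y\in D\ \varphi^\flat(v,o,y)$. The first conjuncts are finite disjunctions and account for the constant transitions. The second conjuncts account for the identity transitions.
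\end{proof}

\section{Soundness and completeness}

Fix a sequent $I\mid\Gamma\vdash\Phi$ with support $\Sigma_0$, and put $\sigma:=\bigwedge\Gamma\to\Phi$. Let $\Lambda$ be $\iFOL$ over $\Sigma_0$ with the axioms $\Cr_0$, (DD), (RCD), and (Max). If $\Lambda\nvdash\sigma$, we first build a chain countermodel for $\Sigma_0$ whose components satisfy $\mathrm{LE}^-$. We then replace its components by structures with equality and Skolem functions.

\subsection{Maximal theories}

In this subsection and the next, $\vdash$ means derivability in $\Lambda$. A \emph{theory} is a deductively closed set of sentences over $\Sigma_0$ and a nonempty countable set of extra constants. It is \emph{prime} if it is consistent and has the disjunction property. It is \emph{saturated} if, in addition, each of its existential sentences has a closed witness.

\begin{definition}[$r$-maximal theory]
A saturated theory $\Xi$ is \emph{$r$-maximal} if $r\notin\Xi$, and $\neg_rp\in\Xi$ for every sentence $p\notin\Xi$. A set of tuples of closed terms is \emph{representable} in $\Xi$ if it has the form $\{d:\beta(d)\in\Xi\}$.
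\end{definition}

\begin{proposition}[Maxima of representable sets]\label{prop:max}
If $\Theta\nvdash r$, then $\Theta$ is contained in an $r$-maximal theory. In an $r$-maximal theory $\Xi$, the representable sets are closed under Boolean operations and projection. If $X$ is representable and nonempty and $\theta$ is a formula, then some $c\in X$ satisfies $\theta(d)\to\theta(c)\in\Xi$ for all $d\in X$.
\end{proposition}

\begin{proof}
Add countably many constants and enumerate the sentences. Add each sentence in turn unless this makes $r$ derivable. With each added existential sentence, add an instance at a fresh constant. The union is deductively closed, omits $r$, and contains $p$ or $\neg_rp$ for each $p$. It is therefore prime, and $r$-maximal.

Intersection, complement, and projection are represented by $\land$, $\neg_r$, and $\exists$. A sentence $\forall z\,(\alpha\to\neg_r\gamma)$ is equivalent to $\neg_r\exists z\,(\alpha\land\gamma)$. Hence
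\begin{equation}\label{eq:neg}
 \forall z\,(\alpha\to\neg_r\gamma)\in\Xi
 \iff\text{there is no $d$ with }\alpha(d),\gamma(d)\in\Xi .
\end{equation}
Let $\beta$ represent $X$. By~\eqref{eq:neg}, $U(c)\in\Xi$ exactly when $\theta(d)\to\theta(c)\in\Xi$ for all $d\in X$. If no $c\in X$ has this property, then~\eqref{eq:neg} puts the premise of (Max) in $\Xi$. Its conclusion makes $X$ empty.
\end{proof}

A maximal theory can contain all instances of a formula without containing its universal closure. The next proposition limits this failure.

\begin{proposition}[Universal closure up to a difference]\label{prop:omega}
If $\Theta\nvdash s$, there are sentences $r,p_0$ and an $r$-maximal theory $\Xi\supseteq\Theta$ with $p_0\to s\notin\Xi$, such that for every formula $\chi(y)$ and every closed difference $\delta$,
\begin{equation}\label{eq:omega}
 \chi(e)\in\Xi\text{ for all closed terms }e
 \quad\Longrightarrow\quad
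 p_0\to\forall y\,(\chi(y)\lor\delta)\in\Xi .
\end{equation}
\end{proposition}

\begin{proof}
Take an $s$-maximal $\Xi_0\supseteq\Theta$. Suppose first that $\forall y\,(\chi\lor s)\in\Xi_0$ whenever all closed instances of $\chi$ are in $\Xi_0$. Then $\Xi=\Xi_0$, $r=s$, and $p_0=\top$ work, by (RCD) and primeness.

Otherwise let $\chi_0$ be a counterexample. By~\eqref{eq:neg}, $\forall y\,\neg_s\neg_s\chi_0\in\Xi_0$. Take a new constant $e_0$ and put $r:=p_0:=\chi_0(e_0)\lor s$. Then $\Xi_0\nvdash r$, so there is an $r$-maximal $\Xi\supseteq\Xi_0$. If $r\to s$ were in $\Xi$, then so would be $\neg_s\chi_0(e_0)$, hence $s$, hence $r$. Thus $p_0\to s\notin\Xi$.

For~\eqref{eq:omega} we may assume $\delta\notin\Xi$, so that $\delta\to r\in\Xi$. Also $\forall y\,\neg_r\neg_r\chi\in\Xi$. Argue in $\Xi$. By (Lin$_\delta$), every $y$ satisfies
\[
 (\chi(y)\to r\lor\delta)\lor(r\to\chi(y)\lor\delta).
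\]
The first disjunct implies $\neg_r\chi(y)$, and so $r$. Hence $\forall y\,((r\to\chi\lor\delta)\lor r)\in\Xi$. By (RCD) and primeness, $\forall y\,((r\to\chi\lor\delta)\lor\delta)\in\Xi$. This implies $r\to\forall y\,(\chi\lor\delta)$.
\end{proof}

\subsection{The chain countermodel}

Fix a finite set $\F$ of formulae closed under subformulae. Let it contain $\sigma$, $\top$, the members of $\Cr_0$, and an atom $R(x)$ with distinct variables for each predicate symbol $R$ of $\Sigma_0$.

\begin{definition}[Types, extensions, and exits]
The \emph{type} of a saturated theory $u$ is
\[
 \tp(u):=\{\varphi\in\F:\text{some closed instance of $\varphi$ is in }u\}.
\]
Types lie in the finite poset $Q$ of subsets of $\F$. The theory $u$ is \emph{collapsed} if it contains all closed differences of its language. It then contains every closed instance of each member of $\tp(u)$.

An \emph{extension} of a saturated theory $\Xi$ is a prime theory containing $\Xi$, in the same language. Extensions are saturated, since (DD) provides closed terms $d$ with $\exists y\,\theta\to\theta(d)\in\Xi$. An \emph{exit} is a collapsed extension.

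Let $D(\Xi)$ be the algebra of closed terms, where $a$ and $b$ are identified if $\theta(a)\leftrightarrow\theta(b)\in\Xi$ for every $\theta$. A nonempty set of extensions, linearly ordered by inclusion, gives a component with algebra $D(\Xi)$ and relations $R_u=\{d:R(d)\in u\}$.
\end{definition}

\begin{proposition}[The chain of an underivable sentence]\label{prop:chain}
If $\Theta\nvdash s$, there are a saturated $\Xi\supseteq\Theta$ and a countable, possibly empty, chain $C$ of extensions of $\Xi$ with the following properties.
\begin{enumerate}
\item[\textup{(C1)}] Some member of $C$ or some exit omits $s$.
\item[\textup{(C2)}] Let $u\in C$ omit $\varphi(d)\to\psi(d)$, where $\varphi\in\F$. Then some $v\supseteq u$, in $C$ or an exit, contains $\varphi(d)$ and omits $\psi(d)$.
\item[\textup{(C3)}] Let $u\in C$ omit a sentence $\forall y\,\psi(y)$. Then $u$ omits a closed instance $\psi(e)$, or some exit $v\supseteq u$ omits $\forall y\,\psi(y)$.
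\item[\textup{(C4)}] If $C$ is nonempty, its component structure satisfies $\mathrm{LE}^-$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\Xi$ and $p_0$ from Proposition~\ref{prop:omega}.

The non-collapsed extensions form a chain. Indeed, two of them, $u$ and $v$, omit a common difference $\delta$. If $p\in u\setminus v$ and $q\in v\setminus u$, then neither disjunct of (Lin$_\delta$) is in $\Xi$, contradicting primeness.

Call a sentence $p$ \emph{live} if it lies in a non-collapsed extension. Equivalently, $p\to\delta\notin\Xi$ for some closed difference $\delta$. For any such $\delta$, put
\begin{equation}\label{eq:up}
 u_p:=\{q:p\to q\lor\delta\in\Xi\}.
\end{equation}
This is the intersection of the extensions that contain $p$ and omit $\delta$. These form a nonempty initial segment of the chain of non-collapsed extensions containing $p$. Hence $u_p$ is prime and is the least non-collapsed extension containing $p$. In particular, it does not depend on $\delta$. For $\varphi\in\F$ put $p_\varphi(x):=p_0\land\varphi(x)$, and let
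\[
 C:=\{u_{p_\varphi(a)}:\varphi\in\F,\ p_\varphi(a)\text{ a live closed instance}\}.
\]

(C1) Some extension $v$ contains $p_0$ and omits $s$. If $v$ is not an exit, then $u_{p_\top}\subseteq v$.

(C2) Some extension $v\supseteq u$ contains $\varphi(d)$ and omits $\psi(d)$. If $v$ is not an exit, take the larger of $u$ and $u_{p_\varphi(d)}$. Both are contained in $v$.

(C3) Let $u=u_p$, so that $p,p_0\in u$. Suppose that $u$ contains all $\psi(e)$ and that every exit above $u$ contains $\forall y\,\psi$. Then $u$ and the closed differences together prove $\forall y\,\psi$. So $\delta\to\forall y\,\psi\in u$ for one closed difference $\delta$. After conjoining another difference, we may assume $\delta\notin u$. Then~\eqref{eq:up} applies to this $\delta$, and all sentences $p\to\psi(e)\lor\delta$ are in $\Xi$. By~\eqref{eq:omega}, $\forall y\,(\psi\lor\delta)\in u$. Hence $\forall y\,\psi\in u$.

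(C4) We code the worlds by tuples of closed terms. Fix $\varphi\in\F$. Call $a$ \emph{minimal} if $p_\varphi(a)\to p_\varphi(b)\in\Xi$ for all $b$. The sentences $p_\varphi(a)$ with $a$ minimal are all equivalent in $\Xi$. If they exist and are live, choose a closed difference $\delta_\varphi$ that they do not imply in $\Xi$. Otherwise choose $\delta_\varphi$ arbitrarily. Put
\[
 \delta_\varphi(a,b):=\delta_\varphi\land(p_\varphi(a)\to p_\varphi(b)).
\]
Call $(a,b)$ a \emph{$\varphi$-code} of $u_{p_\varphi(a)}$ if $p_\varphi(a)\to\delta_\varphi(a,b)\notin\Xi$. Every member of $C$ has a code. The first conjunct provides it when $a$ is minimal, and the second does so otherwise.

The set of $\varphi$-codes is representable. By~\eqref{eq:up}, so is the relation ``$\psi(d)$ belongs to the world with $\varphi$-code $(a,b)$'', for each formula $\psi$. This covers all atomic relations of the component structure, because $u_p\subseteq v$ means $p\in v$, and $\psi\in\tp(v)$ means $\exists x\,\psi\in v$. A quantifier over worlds is a finite combination of quantifiers over codes. By Proposition~\ref{prop:max}, a set $Y\subseteq C$ definable without equality therefore has a representable set $X_\varphi$ of $\varphi$-codes for each $\varphi$.

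If $X_\varphi$ is nonempty, the same proposition gives $(a,b)\in X_\varphi$ with $p_\varphi(a')\to p_\varphi(a)\in\Xi$ for all $(a',b')\in X_\varphi$. Then $u_{p_\varphi(a)}$ is the least world coded in $X_\varphi$. The least of these finitely many worlds is the least element of $Y$.
\end{proof}

\begin{proposition}[The equality-free countermodel]\label{prop:counter}
If $\Lambda\nvdash\sigma$, there is a countable chain model for $\Sigma_0$ in which $\Cr_0$ is valid, $\sigma$ is not valid, and all component structures satisfy $\mathrm{LE}^-$.
\end{proposition}

\begin{proof}
Let $Q_0\subseteq Q$ be the set of types of collapsed saturated theories. For each $\tau\in Q_0$ choose such a theory $v_\tau$ and a closed term $*$ of its language. Take the following finitely many components, discarding empty chains.
\begin{enumerate}
\item[(a)] The unpointed chain of Proposition~\ref{prop:chain} for $\Theta=\varnothing$ and $s=\sigma(c)$, with new constants $c$.
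\item[(b)] For each $\tau\in Q_0$, the single world $v_\tau$ with its one-element algebra, pointed.
\item[(c)] For each $\tau\in Q_0$ and each $\forall y\,\varphi\in\F\setminus\tau$, the chain for $\Theta=v_\tau$ and $s=\varphi(*,e)$, with a new constant $e$. It is pointed by $*$.
\end{enumerate}
Properties (C2)--(C4) also hold in case (b), since every extension of $v_\tau$ is an exit.

In case (c), $\{*\}$ is a subalgebra. To see this, take a $\Sigma_0$-formula $\theta(y,z)$ and put $\theta'(y):=\forall z\,(\theta(*,z)\leftrightarrow\theta(y,z))$. Then $\theta'(*)$ is provable. As $v_\tau$ is collapsed, it contains $\theta'(g(*))$ for every function symbol $g$ of $\Sigma_0$. So $g(*)=*$ in the algebra of the component.

For $\varphi\in\F$, the theory $v_\tau$ contains $\exists x\,\varphi\to\varphi(*)$, by (DD), saturation, and collapse. Thus a world $v$ of a pointed component contains $\varphi(*)$ whenever $\varphi\in\tp(v)$. It follows that for every transition $h:u\to v$,
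\begin{equation}\label{eq:pers}
 \varphi(d)\in u\quad\Longrightarrow\quad\varphi(hd)\in v
 \qquad(\varphi\in\F).
\end{equation}
In particular, transitions preserve the relations $R_u$, and we have a chain model.

We prove by induction on $\varphi\in\F$ that $u\Vdash\varphi(d)$ exactly when $\varphi(d)\in u$. Atoms and $\top,\bot,\land,\lor,\exists$ are immediate from saturation. For $\to$ and $\forall$, membership implies forcing by~\eqref{eq:pers}. Two converses remain.

Suppose $u$ omits $\varphi(d)\to\psi(d)$, and take $v$ from (C2). If $v$ is in the chain of $u$, the identity transition refutes the implication. If $v$ is an exit, put $\tau=\tp(v)$. Then $\tp(u)\subseteq\tau$, $\varphi\in\tau$, and $\psi\notin\tau$. The constant transition $u\to v_\tau$ refutes the implication.

Suppose $u$ omits $\forall y\,\varphi(d,y)$. If $u$ omits an instance, we are done. Otherwise (C3) gives an exit whose type $\tau$ includes $\tp(u)$ and omits $\forall y\,\varphi$. Apply (C1) to the chain (c) for $\tau$ and $\forall y\,\varphi$. It gives $w\supseteq v_\tau$ omitting $\varphi(*,e)$. If $w$ is in that chain, use the constant transition $u\to w$ and the element $e$. If $w$ is an exit, then $\varphi\notin\tp(w)$, and we use the constant transition $u\to v_{\tp(w)}$.

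Every theory contains $\Cr_0$, so $\Cr_0$ is valid. By (C1) for (a), either a world of that chain omits $\sigma(c)$, or $\sigma\notin\tau$ for some $\tau\in Q_0$. In both cases $\sigma$ is not valid.
\end{proof}

\subsection{Adding equality and Skolem functions}

This subsection is classical. Equality and Skolem functions can define new subsets of a chain, and these need not have least elements. We avoid this by passing to a free algebra with a generic evaluation map. The argument combines Mal'cev's quantifier elimination for term algebras~\cite{Mal} with the idea of generic Skolemization, due to Winkler~\cite{Win}.

\begin{proposition}[Free covers]\label{prop:cover}
Let $M$ be a countable structure for a countable language $L$. Let $F$ be a countable set of new function symbols. For each $f\in F$, let $B_f(x,y)$ be an equality-free $L$-formula with $M\models\forall x\,\exists y\,B_f$. Then there are a countable $(L\cup F)$-structure $N$ and a surjection $\pi:N\to M$ with the following properties.
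\begin{enumerate}
\item The map $\pi$ preserves and reflects equality-free $L$-formulae, and $M\models B_f(\pi a,\pi f(a))$ for all $f\in F$ and $a$ in $N$.
\item If $X\subseteq N$ is definable with equality and parameters, then $\pi[X]$ is a finite union of sets $\{t(m):M\models\alpha(m)\}$. Here $t$ is an $L$-term and $\alpha$ is an equality-free $L$-formula, both with parameters.
\item Suppose that $F=\varnothing$, that $L$ names a Skolem function of $M$ for every equality-free formula, and that infinitely many unary symbols of $L$ name the identity of $M$. Then $N$ has definable Skolem functions for all formulae with equality.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The map $\pi$.} Let $N$ be the algebra of $(L\cup F)$-terms on countably infinitely many generators. A \emph{labelling} of a subterm-closed set $T\subseteq N$ is a map $\lambda:T\to M$ such that, for the terms in $T$,
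\begin{equation}\label{eq:label}
 \lambda(g(a))=g^M(\lambda a)\quad(g\in L),\qquad
 M\models B_f(\lambda a,\lambda f(a))\quad(f\in F).
\end{equation}
A labelling extends to any larger subterm-closed set. We choose a labelling $\pi$ of $N$ with the following property.
\begin{enumerate}
\item[(G)] Let $\lambda$ label a finite $T$, and let $z$ be a tuple of distinct generators. Suppose $\lambda$ agrees with $\pi$ on the terms containing no member of $z$. Then there are distinct generators $z'$, not occurring in $T$, with $\pi(a[z'/z])=\lambda(a)$ for all $a\in T$.
\end{enumerate}
To obtain $\pi$, enumerate the triples $(T,\lambda,z)$ and build it by finite stages. At each stage, first extend the current labelling to cover $T$. If the agreement condition holds, take unused generators $z'$ and label $T[z'/z]$ as required. By (G), $\pi$ is surjective. Pull the relations of $M$ back along $\pi$. This gives (1).

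\emph{Configurations.} For each function symbol $f$, the $j$th \emph{selector} sends $f(a_1,\ldots,a_n)$ to $a_j$ and fixes the elements outside $\ran f$. Selectors are definable in $N$. A \emph{selector term} is built from function symbols and selectors. A \emph{simple} formula is a Boolean combination of equations between selector terms and of equality-free $L$-formulae applied to selector terms. Note that $v\notin\ran f$ can be written as a simple formula.

A \emph{configuration} $K$ on a finite set $V$ of single variables is a conjunction, satisfiable in $N$, of
\begin{itemize}
\item all inequations between distinct members of $V$;
\item some equations $v=f(v_1,\ldots,v_n)$ and some conditions $v\notin\ran f$;
\item one equality-free $L$-formula $\chi$.
\end{itemize}
By satisfiability, the equations have no cycles, and distinct equations have distinct left sides and distinct right sides.

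Every simple formula $\psi(x,y)$ is equivalent to a finite disjunction of formulae
\[
 \exists V\,(x=v_x\land y=v_y\land K),
\]
where $K$ is a configuration and $v_x,v_y$ are taken from $V$. To see this, name each subterm by a variable. Treat a selector for $f$ applied to $v$ by the two cases $v=f(v_1,\ldots,v_n)$ and $v\notin\ran f$. Then split according to which variables are equal, identify those, and discard unsatisfiable cases.

Fix one disjunct. The set of \emph{anchored} variables is the least subset of $V$ that contains $v_x$ and, for each equation of $K$, contains its left side if and only if it contains all variables of its right side. In a solution of $x=v_x\land K$, each anchored variable is given by a fixed selector term in $x$. We call its value the \emph{anchored value}. A non-anchored variable is \emph{loose} if it is not a left side. The equations express every non-anchored variable as a term in anchored and loose variables, and at least one loose variable occurs in that term.

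We claim that, for given $x$, the formula $x=v_x\land K$ has a solution exactly when the following hold.
\begin{enumerate}
\item[(i)] The anchored values satisfy those conjuncts, other than $\chi$, that involve no non-anchored variable.
\item[(ii)] Some $\lambda:V\to M$ sends each anchored variable to the $\pi$-image of its value, satisfies $\chi$, and obeys~\eqref{eq:label} along every equation with a non-anchored left side.
\end{enumerate}
We claim also that, given (i), every $\lambda$ as in (ii) is the $\pi$-image of a solution.

Necessity follows by applying $\pi$. Conversely, give the loose variables distinct generators $z$ not occurring in the anchored values. Compute the remaining values from the equations. Each non-anchored value contains a member of $z$, so it differs from all anchored values. The non-anchored values are pairwise distinct, by induction on terms and distinctness of the right sides. The range conditions hold for generators, and they hold for left sides because $K$ is satisfiable. Let $T$ be the set of subterms of all the values. Its members that contain a member of $z$ are exactly the non-anchored values. So $\lambda$ on these and $\pi$ on the others form a labelling of $T$. Renaming $z$ by (G) gives a solution with image $\lambda$. This proves both claims.

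\emph{Proof of (2).} Condition (i) is simple. In (ii), the equations for symbols of $L$ can be removed by substitution, since they are acyclic and have distinct non-anchored left sides. What remains is an equality-free $L$-formula in the anchored values. Hence $\exists y\,\psi$ is equivalent to a simple formula. By induction, so is every formula.

Thus $X=\{b:\psi(a,b)\}$ for a simple $\psi$. By the claims, $\pi[X]$ is the union, over the disjuncts satisfying (i) at $x=a$, of the sets of values $\lambda(v_y)$ allowed by (ii). After the same substitutions, each such set has the form stated in (2).

\emph{Proof of (3).} Fix a disjunct and assume (i) and (ii). Since $F=\varnothing$, only the loose variables $v_1,\ldots,v_k$ remain quantified in (ii). The Skolem functions of $M$ supply witnesses $t_1,\ldots,t_k$, which are $L$-terms in the anchored values. Choose distinct identity symbols $\iota_1,\ldots,\iota_k$ not occurring in $K$. Give $v_j$ the value $\iota_j(t_j)$, and compute the remaining values from the equations. Then $\chi$, the equations, and the range conditions hold.

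The value of a non-anchored variable has some $\iota_j$ at a position that depends only on the variable. So, among pairwise disjoint choices of $(\iota_j)$, at most one makes this value equal to a given anchored value. Fix $|V|^2+1$ pairwise disjoint choices. One of them makes every non-anchored value differ from every anchored value. The non-anchored values are then pairwise distinct by the same induction as before, since the $\iota_j$ are distinct and do not occur in $K$. This choice gives a solution.

There is therefore a finite list of selector terms in $x$, one of which witnesses $\exists y\,\psi(x,y)$ whenever it holds. Taking the first that does defines a Skolem function.
\end{proof}

\begin{corollary}[Skolemization preserving least elements]\label{cor:skolem}
Let $M$ be a countable structure for a countable language, satisfying $\mathrm{LE}^-$. There is a countable structure $N$ for a larger language that satisfies $\mathrm{LE}^=$, has definable Skolem functions, and agrees with $M$ on the equality-free sentences of the language of $M$.
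\end{corollary}

\begin{proof}
Any cover of $M$ given by Proposition~\ref{prop:cover} satisfies $\mathrm{LE}^=$. Indeed, let $X$ be a nonempty definable subset of its chain. By (2), the upward closure of $\pi[X]$ is definable in $M$ without equality, so it has a least element $m$. Some $b\in X$ has $\pi b\leq m$, and this $b$ is least in $X$.

Put $M^0=M$. Let $M^{n+1}$ be a cover of $M^n$ with one new symbol $f$ for each equality-free formula $\alpha(x,y)$ of the language of $M^n$, where $B_f:=\exists z\,\alpha(x,z)\to\alpha(x,y)$. By (1), the equality-free theories of the $M^n$ increase. Their union contains a Skolem axiom and the least element axiom for every equality-free formula of the combined language. By compactness it has a countable model. Add infinitely many symbols for the identity, which changes no definable set. Now take one more cover, with $F=\varnothing$, and apply (3).
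\end{proof}

\subsection{Completeness for chain models}

\begin{proposition}[Expansion to a chain $\eps$-model]\label{prop:expand}
Let $\K$ be a countable chain model for $\Sigma_0$ in which $\Cr_0$ is valid and all component structures satisfy $\mathrm{LE}^-$. Then some countable chain $\eps$-model validates exactly the same equality-free $\Sigma_0$-formulae.
\end{proposition}

\begin{proof}
Apply Corollary~\ref{cor:skolem} to each component structure $M_i$, obtaining $N_i$. Read off a chain $C_i'$, a type map, an algebra $D_i'$, and relations from $N_i$. In a pointed component, put $*:=o$ and redefine $g(*):=*$ for each function symbol $g$ of $\Sigma_0$. The new operations are definable in $N_i$.

The new component structure differs from the reduct of $N_i$ only in that some values of operations have been replaced by $o$. Each replaced value satisfies the same equality-free formulae of the reduct, with parameters, as $o$ does. This is because equality-free sentences true in $M_i$ say so. Such indistinguishability is a congruence, so the replacement changes no equality-free truth value. Thus the new component structure has the same equality-free theory as $M_i$.

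Identity transitions preserve the relations, as this is an equality-free sentence. For constant transitions, suppose $R_u$ is nonempty at a new world $u$ of type $\tau$. Then the same holds at an old world of type $\tau$. So each pointed $M_j$ satisfies ``$o\in R_v$ whenever $\tau\leq\tp(v)$'', and so does $N_j$. We therefore have a chain model for $\Sigma_0$. By Proposition~\ref{prop:flat}, it validates the same equality-free formulae as $\K$, including $\Cr_0$.

We interpret the remaining symbols so that they are definable in each $N_i$. Predicate symbols are empty. Function symbols other than $\eps$-symbols have constant value $o$. The $\eps$-symbols are treated by recursion, first on label rank and then on the stages of $\Sigma^{\eps=}$.

Suppose all symbols of $\varphi(x,y)$ are interpreted. By Proposition~\ref{prop:flat}, forcing of $\varphi$ is definable in $N_i$. Call $e$ \emph{optimal} for $d$ if
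\[
 u\Vdash\exists y\,\varphi(d,y)\quad\Longrightarrow\quad u\Vdash\varphi(d,e)
 \qquad\text{for all }u\in C_i'.
\]
An optimal $e$ in $D_i'$ exists. If no world forces the existential formula, any $e$ will do. Otherwise $\mathrm{LE}^=$ gives a least such world, and a witness there is optimal. Choose $\eps_\varphi(d)$ optimal by a definable Skolem function.

In a pointed component, change this choice at one argument by setting $\eps_\varphi(*):=*$. This value is optimal, because the constant transition $u\to u$ sends $u\Vdash\varphi(*,e)$ to $u\Vdash\varphi(*,*)$. Thus $\{*\}$ remains a subalgebra, and the critical axiom for $\eps_\varphi$ is valid.
\end{proof}

\begin{theorem}[Soundness, completeness, and $\eps$-elimination]\label{thm:main}
Fix a signature $\Sigma$ and a well-formed sequent $I\mid\Gamma\vdash\Phi$ of $\EC$, with support $\Sigma_0$. The following are equivalent.
\begin{enumerate}
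\item The sequent is derivable in $\EC$.
\item It is derivable in $\ECeq$.
\item It holds in every equational $\eps$-hyperdoctrine.
\item It holds in $P_\K$ for every countable chain $\eps$-model $\K$.
\item It is derivable in $\iFOL$ over $\Sigma_0$ from $\Cr_0$ and the $\Sigma_0$-instances of \textup{(DD)}, \textup{(RCD)}, and \textup{(Max)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:schemata} gives (5)$\Rightarrow$(1), and (1)$\Rightarrow$(2) is immediate. The implication (1)$\Rightarrow$(3) is the soundness theorem of~\cite[Sec.~4.2]{MT}: derivable sequents hold in all thin $\eps$-hyperdoctrines. Proposition~\ref{prop:doctrine} gives (3)$\Rightarrow$(4), and with soundness of forcing it gives (2)$\Rightarrow$(4).

If (5) fails, then $\Lambda\nvdash\sigma$. Propositions~\ref{prop:counter} and~\ref{prop:expand} give a countable chain $\eps$-model in which $\sigma$ is not valid. So (4) fails.
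\end{proof}

\begin{remark}[Comparison with the earlier completeness theorems]
Each $P_\K$ is a thin $\eps$-hyperdoctrine with a witness for every predicate. Hence (4)$\Rightarrow$(1) implies both completeness theorems for $\EC$ in~\cite[Secs.~4.2, 4.3]{MT}.
\end{remark}

\section{Logical strength and separation}

\subsection{The epsilon-free consequences}

\begin{corollary}[Second epsilon theorem]\label{cor:second}
Let $T$ be a set of sentences and $\Phi$ a formula over $\Sigma$, without equality. Then $\Phi$ follows from $T$ in $\EC$ if and only if it follows from $T$ in
\[
 \iFOL+\textup{(DD)}+\textup{(RCD)}+\textup{(Max)}
\]
over $\Sigma$. In particular, adding the $\eps$-operator to $T$ is conservative exactly when $T$ proves all $\Sigma$-instances of the three schemata.
\end{corollary}

\begin{proof}
A derivation uses finitely many members of $T$. Apply Theorem~\ref{thm:main}, noting that $\Cr_0$ is empty.
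\end{proof}

\begin{corollary}[Two distinguishable elements]
Under the hypotheses $\theta(a)$ and $\neg\theta(b)$, the calculus $\EC$ proves all instances of
\[
 (p\to q)\lor(q\to p)
 \qquad\text{and}\qquad
 \forall y\,(\chi(y)\lor r)\to r\lor\forall y\,\chi(y),
\]
where $y$ is not free in $r$. \textup{(Cf.~\cite{Bell,DeV,Mul}.)}
\end{corollary}

\begin{proof}
The hypotheses refute $\delta=(\theta(a)\to\theta(b))$. Use (Lin$_\delta$) and (RCD).
\end{proof}

\begin{proposition}[The Dual Drinker does not suffice]
Let $\Sigma$ consist of one unary predicate $R$. The formula $(R(a)\to R(b))\lor(R(b)\to R(a))$ is derivable in $\EC$. It is not derivable in $\iFOL+\textup{(DD)}$, even with the full constant domain schema. \textup{(Cf.~\cite[Sec.~4]{WDM}, where the schema is remarked to be weaker than the operator.)}
\end{proposition}

\begin{proof}
Derivability follows from Propositions~\ref{prop:schemata} and~\ref{prop:lin}. Take the Kripke model with a root, two leaves $v_1,v_2$, and constant domain $\{0,1\}^2$. Let $v_k$ force $R(d)$ exactly when $d_k=1$, and let the root force no atom. The formula fails at the root for $a=(1,0)$ and $b=(0,1)$.

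Forcing at $v_k$ is classical and depends only on $k$th coordinates. Consider (DD) at the root. If the root forces $\exists z\,\theta$, use a witness. Otherwise choose a witness at each leaf that has one, and combine their coordinates. So (DD) is valid.
\end{proof}

\begin{proposition}[Constant transitions are needed]
Let $\Sigma$ contain a binary predicate $E$. Then $\EC$ does not prove the constant domain schema. Hence it is not complete for chain $\eps$-models without pointed components.
\end{proposition}

\begin{proof}
Take one pointed component with one world and domain $\{*,b\}$. Interpret $E$ as identity, and put $a=*$. The world forces
\[
 \forall y\,\bigl(E(y,a)\lor E(y,b)\lor E(a,b)\bigr),
\]
since the constant transition identifies $a$ and $b$. It does not force $E(a,b)$. The constant transition, with $y=b$, refutes $\forall y\,(E(y,a)\lor E(y,b))$. Apply Proposition~\ref{prop:expand} with $\Sigma_0=\{E\}$. A model without pointed components has only identity transitions, so it validates the schema.
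\end{proof}

\subsection{Substitutive witnesses}

The \emph{substitutivity schema} of~\cite[Sec.~5.2]{MT} consists of the base equations
\[
 \eps_{\varphi(g(x'),y)}(x')\equiv\eps_\varphi(g(x')),
 \tag{Sub}
\]
for all well-formed formulae $\varphi(x,y)$ and all base terms $g$ of suitable type.

\begin{corollary}[Conservativity of substitutivity]\label{cor:sub}
A sequent over $\Sigma$ that is underivable in $\EC$ fails in an equational $\eps$-hyperdoctrine satisfying every instance of \textup{(Sub)}. Hence adjoining \textup{(Sub)} to base equivalence yields no new $\eps$-free sequent.
\end{corollary}

\begin{proof}
We use the $\eps$-matrices of Hilbert and Bernays~\cite{HB}. Write each $\Sigma^\eps$-formula $\psi(x,y)$ as $\mu(t(x),y)$. Here $t$ lists, from left to right, the occurrences of maximal subterms that contain no member of $y$ and no bound variable, and $\mu$ has distinct variables in their places. Fix one $\eps$-symbol for each $\mu$ up to renaming, and put $W(\psi):=\eps_\mu(t(x))$. This term witnesses $\psi$. Substitution for $x$ does not change $\mu$, so $W$ commutes with it.

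By recursion on rank, put $\eps_\varphi^\circ:=W(\varphi^\circ)$, where $\varphi^\circ$ replaces each $\eps$-symbol in $\varphi$ by its term already defined. Then
\[
 \eps_{\varphi(g,y)}^\circ=W(\varphi^\circ(g^\circ,y))=W(\varphi^\circ)(g^\circ)=\eps_\varphi^\circ(g^\circ).
\]
Take a countermodel $P_\K$ from Theorem~\ref{thm:main}. Keep its base and fibres, but interpret $\eps_\varphi$ by $\eps_\varphi^\circ$. The critical axioms and (Sub) hold, and formulae over $\Sigma$ keep their values. The extended calculus is sound for this model, because conversion uses a base equation only to exchange terms with equal interpretations.
\end{proof}

\section{Formal scope}

\begin{remark}[Metatheory]
The derivations in Section~2 are intuitionistic. The completeness proof uses classical set theory, including the compactness theorem. The proofs have not been checked in a proof assistant.
\end{remark}

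\begin{remark}[Limits of the results]
Theorem~\ref{thm:main} concerns one-sorted sequents without equality. It does not axiomatize the $\eps$-free theorems of $\ECeq$ that contain equality. The three schemata range over tuples of every length, that is, over all base types, and we do not claim that a fixed length suffices. Corollary~\ref{cor:sub} concerns $\eps$-free sequents and asserts no extensionality of witnesses. The fibres remain thin, and the initiality theorem of~\cite{MT} is not affected.
\end{remark}

\end{document}
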